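# Sharp Thresholds for the Multiplier Test of ℓ₁ Elastic Interior-Point Methods on Subanalytic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elastic interior-point methods raise their penalty parameter $\nu$ when the multiplier estimate satisfies $\|\lambda\|>\gamma\nu$, and interpret an unbounded $\nu$ as a sign of degeneracy. We ask how large $\lambda/\nu$ can remain, as $\nu\to\infty$, near a solution at which the $\ell_1$ penalty is exact. We assume continuously differentiable subanalytic data and asymptotically centered iterates with dual residuals of the order of the barrier parameter. All limits of $\lambda/\nu$ then lie in an explicit compact convex set that depends only on which constraints are equalities or active inequalities, and no smaller closed set has this property. This gives the sharp threshold for $\gamma$ in every norm. Above the threshold, $\nu$ stays bounded whenever the iterates converge to such a solution, with no constraint qualification, convexity or second-order condition. For complementarity constraints with $C^2$ subanalytic data, at local minimizers satisfying the MPCC-LICQ, the sharp threshold in the maximum norm is $1/\sqrt3$ or $2/3$, according to the formulation. In the Euclidean norm, every $\gamma<1$ can produce a false certificate of degeneracy. We also bound the objective error and the growth of $\nu$ when the penalty is not exact.

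## 1. Introduction

This paper concerns the nonlinear program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\ \ c_{\mathcal E}(x)=0,\ \ c_{\mathcal I}(x)\ge0. \tag{NLP}$$

We call it a mathematical program with complementarity constraints, or MPCC, if $x=(x_0,x_1,x_2)$ with $x_1,x_2\in\mathbb R^p$ and the constraints include either

$$x_1\ge0,\quad x_2\ge0,\quad X_1x_2=0, \tag{1.1}$$

or

$$x_1\ge0,\quad x_2\ge0,\quad -X_1x_2\ge0, \tag{1.2}$$

where $X_1=\operatorname{diag}(x_1)$. The remaining constraints are called *general*.

Coulibaly and Orban (2009), building on Gould et al. (2003), solve all these problems with one algorithm that is never told about complementarity. It applies a logarithmic barrier with parameter $\mu$ to an elastic form of the $\ell_1$-penalty problem. The penalty parameter $\nu$ is raised when the iterate is too infeasible, and also when

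$$\|\lambda\|>\gamma\nu, \tag{1.3}$$

where $\lambda$ is the multiplier estimate and $\gamma\in(0,1)$ is arbitrary. Infinitely many increases due to (1.3) are meant to certify that the problem is degenerate.

Under the Mangasarian–Fromovitz constraint qualification (MFCQ), $\lambda/\nu\to0$ as $\nu\to\infty$, so the value of $\gamma$ is immaterial. An MPCC never satisfies the MFCQ. Its multiplier sets are empty or unbounded, and a barrier selects multipliers that grow in proportion to $\nu$ even on the most benign problems. This raises a question: *how large can $\lambda/\nu$ be when the penalty is already exact, and does some value of $\gamma$ separate this harmless growth from a true failure of exactness?*

We answer it for $C^1$ subanalytic data, which include all real-analytic data. The iterates need only be approximate first-order points, with dual residual $O(\mu)$ and complementarity residual $o(\mu)$. Suppose that they converge to a solution at which the penalty is exact and $a$ inequalities are active. Theorem 3.2 shows that every limit $\theta$ of $\lambda/\nu$, as $\nu\to\infty$, satisfies

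$$\sum_{i\in\mathcal E}\frac{2\theta_i^2}{1-\theta_i^2}+\sum_{i\in\mathcal I}\frac{\theta_i}{1-\theta_i}\le a, \tag{1.4}$$

and that this bound cannot be improved. Neither the number of variables nor the type of singularity appears in it. Under the same assumptions, we obtain the following.

- In the maximum norm, the sharp threshold for $\gamma$ is $\sqrt{a/(a+2)}$, or $a/(a+1)$ if there are no equalities. Above it, an unbounded $\nu$ certifies that a feasible limit of the iterates is not a local minimizer of any $\ell_1$-penalty function (Theorem 4.1 and Example 5.1).
- At local minimizers of an MPCC with $C^2$ data that satisfy the MPCC-LICQ, the threshold does not depend on the problem size. It equals $1/\sqrt3$ for (1.1) and $2/3$ for (1.2) (Theorem 3.3 and Example 5.2).
- In the Euclidean norm, no $\gamma<1$ is safe, even for an MPCC with four complementarity pairs, a convex quadratic objective and no general constraints (Example 5.2).

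The proofs rest on an asymptotic weak duality inequality for nonconvex problems, Theorem 3.1. This inequality also suggests a test that needs no threshold. With that test, if the iterates converge to a feasible point, the objective error is $O(\mu)$ at the iterations that leave $\nu$ unchanged, even if no Lagrange multipliers exist (Theorem 4.2).

In §1.3 we collect the tools we need, and in §2 we state the algorithm. The limits of $\lambda/\nu$ are determined in §3 and applied to global convergence in §4. The examples of §5 show that the thresholds are sharp and that the assumptions on the data and on the dual residual are needed. We conclude in §6.

### 1.1. Related Research

Gould et al. (2003) relate an unbounded penalty parameter to infeasibility or failure of the MFCQ. Coulibaly and Orban (2009, Theorem 4.3) state that infinitely many increases due to (1.3) imply failure of the MPCC-MFCQ. Example 5.2 contradicts that statement. Our references are to the report of November 2009, and we make no claim about later revisions.

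The closest positive results known to us are those of Haeser et al. (2021), which extend work of Mizuno et al. (1995) on linear programming. They bound the multipliers of infeasible interior-point methods that reduce infeasibility at the rate $\mu$, without a constraint qualification. For nonconvex problems they assume star-convexity of an augmented Lagrangian, both at a limiting multiplier and at every multiplier estimate. Their corollary on MPCCs assumes convex data and no biactive pairs. For subanalytic data, Proposition 3.1 replaces these hypotheses with exactness of the penalty.

De Marchi and Themelis (2024) study a penalty-barrier method in which the elastic variables are eliminated, with their strongest conclusions in the convex case. Their update compares infeasibility with a function of $\mu/\nu$, and our test (2.8) is in the same spirit. Andreani et al. (2019) bound augmented Lagrangian multipliers under quasinormality. At a local minimizer, that condition is stronger than exactness, but it also applies at other feasible points.

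Penalty methods designed for MPCCs are analyzed by Hu and Ralph (2004), Ralph and Wright (2004), Leyffer et al. (2006) and Anitescu et al. (2007). Pozharskiy et al. (2026) describe a recent implementation. Differentiation along Puiseux arcs is a classical route to Łojasiewicz inequalities, and tame geometry has been applied to central paths by Graña Drummond and Peterzil (2002) and Basu and Mohammad-Nezhad (2025). We are not aware of earlier work on the safe values of $\gamma$.

### 1.2. Notation

Let $c=(c_{\mathcal E},c_{\mathcal I})$ have $m=n_{\mathcal E}+n_{\mathcal I}\ge1$ components and Jacobian $J$. Put $\varepsilon_i=1$ for $i\in\mathcal E$ and $\varepsilon_i=0$ for $i\in\mathcal I$. With $r^\pm=\max\{0,\pm r\}$, the infeasibility measure is

$$v(x)=\|c_{\mathcal E}(x)\|_1+\|c_{\mathcal I}(x)^-\|_1.$$

For a feasible $x^*$, we write $f^*=f(x^*)$, $\mathcal A=\{i\in\mathcal I\mid c_i(x^*)=0\}$ and $a=|\mathcal A|$. The norm in (1.3) and (4.1) is arbitrary, and other unmarked norms are Euclidean. We often omit the iteration index inside proofs.

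### 1.3. Assumptions and Basic Results

The following holds everywhere except in Example 5.3.

**Assumption 1.1.** *The functions $f$ and $c$ are continuously differentiable, and they are subanalytic near each limit point under discussion.*

**Definition 1.1.** *A feasible point $x^*$ is calm if it is a local minimizer of $f+\bar\nu v$ for some $\bar\nu\ge0$.*

Thus calmness means that the $\ell_1$ penalty is locally exact. Burke (1991) shows that this agrees with the usual definition by perturbations. A calm point is a local minimizer of (NLP), but it need not be isolated or satisfy any constraint qualification.

On a small ball around $x^*$, the functions $f$, $c$ and their gradients are globally subanalytic. So is every set defined from them by algebraic operations, inequalities and quantifiers. We use two facts about such sets.

**Lemma 1.1 (van den Dries, 1986; van den Dries and Miller, 1996).**

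1. *Let the set $S$ and the map $F:S\to\mathbb R^q$ be globally subanalytic, and let $F^*$ lie in the closure of $F(S)$. Then there is a globally subanalytic curve $\pi:(0,t_0)\to S$ with $F(\pi(t))\to F^*$ as $t\downarrow0$.*
2. *For small $t>0$, a globally subanalytic function $\varphi(t)$ is either identically zero or a convergent Puiseux series with leading term $Ct^r$, where $C\ne0$ and $r\in\mathbb Q$.*

In the latter case we write $\operatorname{ord}\varphi=r$. With $D=t\,d/dt$,

$$D\varphi=(\operatorname{ord}\varphi+o(1))\,\varphi. \tag{1.5}$$

In particular, if $\varphi\to0$ and $\varphi\not\equiv0$, then $\operatorname{ord}\varphi>0$, and $D\varphi$ has the same sign and order as $\varphi$.

At a feasible point $x^*$ of an MPCC, a pair $(x_{1i},x_{2i})$ is *biactive* if both members vanish, and is a *branch* pair otherwise. The MPCC-LICQ requires that the general equalities, the active general inequalities and the vanishing members of the pairs have linearly independent gradients. For $C^2$ data, these functions can then be completed to a $C^2$ local coordinate system $\xi=T(x)$ with $T(x^*)=0$. We call these coordinates *adapted*.

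Exactness under the MPCC-LICQ is known in several forms (Hu and Ralph, 2004; Anitescu et al., 2007). We include a proof that covers non-strict minimizers.

**Lemma 1.2.** *A local minimizer of an MPCC with $C^2$ data at which the MPCC-LICQ holds is calm, for both (1.1) and (1.2).*

*Proof.* Let $L$ bound the Hessian of $\tilde f=f\circ T^{-1}$ near $0$, and let $x$ be close to $x^*$. In $T(x)$, set to zero the coordinates of the general equalities and of the vanishing members of branch pairs. Replace the other constraint coordinates by their positive parts. This changes $\tilde f$ by $O(v(x))$ and leaves each biactive product at most $v(x)$.

Suppose that a biactive pair now has positive values $(\xi_1,\xi_2)$. It is the mean of $(\xi_1+\xi_2,0)$ and $(0,\xi_1+\xi_2)$, with weights proportional to $\xi_1$ and $\xi_2$. The mean squared displacement is $2\xi_1\xi_2$. By Taylor's theorem, one of the two replacements increases $\tilde f$ by at most $L\xi_1\xi_2$. After treating each pair in turn, we reach a feasible point near $x^*$. Hence $f^*\le f(x)+O(v(x))$. □

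## 2. The Elastic Interior-Point Framework

Let $w=(x,s)$ with $s\in\mathbb R^m$, and define

$$h(w)=\sum_{i\in\mathcal E}(c_i(x)+2s_i)+\sum_{i\in\mathcal I}s_i,\qquad g(w)=(c(x)+s,\ s)\in\mathbb R^{2m}.$$

The elastic problem is to minimize $f+\nu h$ subject to $g\ge0$. With multipliers $\zeta=(y,u)$, its Lagrangian and barrier function are

$$\mathcal L=f+\nu h-\zeta^Tg,\qquad \phi^{\rm B}=f+\nu h-\mu\sum_j\log g_j.$$

We set $\lambda=y-\nu\varepsilon$, $\theta=\lambda/\nu$ and $\tau=\mu/\nu$, so that

$$\nabla_x\mathcal L=\nabla f-\nu J^T\theta,\qquad \partial\mathcal L/\partial s_i=\nu(1+\varepsilon_i)-y_i-u_i. \tag{2.1}$$

Fix $\nu^0,\mu^0>0$, $\kappa_d\ge0$ and $\kappa_c\in[0,1)$.

**Definition 2.1.** *A point $\pi=(w,\zeta,\nu,\mu)$ is admissible if $\nu\ge\nu^0$, $0<\mu\le\mu^0$, $g>0$, $\zeta>0$, and*

$$\|\nabla_w\mathcal L\|\le\kappa_d\mu,\qquad |\zeta_jg_j-\mu|\le\kappa_c\mu\quad\text{for all }j. \tag{2.2}$$

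*A sequence of admissible points is centered if $\zeta_j^kg_j^k/\mu^k\to1$ for all $j$.*

Coulibaly and Orban (2009) measure $r=\nabla_w\mathcal L$ by $(r^TK^{-1}r)^{1/2}$, where $K=\operatorname{diag}(P,0)+\sum_j(\zeta_j/g_j)\nabla g_j\nabla g_j^T$ is uniformly positive definite and $P$ is bounded. Their implementation makes this quantity $O(\mu)$, which reduces to our setting as $\mu\to0$. Indeed, $d=K^{-1}r$ then satisfies $d=O(\mu)$ and $\sum_j\zeta_jg_j(\nabla g_j^Td/g_j)^2=O(\mu^2)$. Multiplying $\zeta_j$ by $1+\nabla g_j^Td/g_j=1+O(\sqrt\mu)$ changes the residual to $(Pd_x,0)=O(\mu)$.

For $\theta_i\in[-\varepsilon_i,1]$, with the convention $1/0=+\infty$, define

$$b_i(\theta_i)=\frac1{\varepsilon_i+\theta_i}-\frac1{1-\theta_i}.$$

**Lemma 2.1.** *An admissible point with $\kappa_d\tau\le1/2$ satisfies*

$$\zeta_j\le3\nu,\qquad g_j\ge\tfrac13(1-\kappa_c)\tau,\qquad v\le h\le v+16m\tau,\qquad \zeta^Tg\le4m\mu. \tag{2.3}$$

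*Along an admissible sequence with $\tau^k\to0$, the vectors $\theta^k$ are bounded and their limits satisfy $-\varepsilon_i\le\theta_i\le1$. If the sequence is also centered and $\theta^k\to\theta$, then*

$$\frac{c_i+s_i}{\tau}\to\frac1{\varepsilon_i+\theta_i},\qquad \frac{s_i}\tau\to\frac1{1-\theta_i},\qquad \frac{c_i}\tau\to b_i(\theta_i). \tag{2.4}$$

*Proof.* By (2.1) and (2.2), $\nu/2\le y_i+u_i\le3\nu$. With (2.2), this gives the first, second and fourth bounds in (2.3), as well as $\min\{c_i+s_i,s_i\}\le8\tau$. The third bound follows from the identity

$$h=v+\sum_i(1+\varepsilon_i)\min\{c_i+s_i,s_i\}.$$

The remaining claims follow from $y_i/\nu=\varepsilon_i+\theta_i$ and $u_i/\nu=1-\theta_i+O(\tau)$. □

Since $h\ge s_i$, the lemma also gives $\mu=O(\nu h)$. The choice $s_i=c_i(x)^-+\tau$ shows that, for every $x$,

$$\inf_s\phi^{\rm B}(x,s)\le f(x)+\nu v(x)+2m\mu\,(1+\log(1/\tau)). \tag{2.5}$$

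Our examples use the following construction. Each $b_i$ maps $(-\varepsilon_i,1)$ bijectively onto $\mathbb R$. Given $(x,\nu,\mu)$, we may therefore define the other variables by

$$b_i(\theta_i)=c_i(x)/\tau,\qquad y_i=\nu(\varepsilon_i+\theta_i),\qquad u_i=\nu(1-\theta_i),\qquad s_i=\mu/u_i. \tag{2.6}$$

Then $\zeta_jg_j=\mu$ and $\nabla_s\mathcal L=0$, so only $\nabla_x\mathcal L$ remains to be checked.

Finally, define

$$\Delta=\nu h-\zeta^Tg. \tag{2.7}$$

As an alternative to (1.3), we consider the *gap test*

$$\Delta>\kappa\mu, \tag{2.8}$$

where $\kappa>0$ is arbitrary.

**Algorithm 2.1** Outer Iteration

> **Step 0.** Choose $\kappa_\nu>1$, $\kappa_\mu\in(0,1)$, and a function $\eta$ with $\eta(\mu)\ge\mu$ and $\eta(\mu)\to0$ as $\mu\to0$. Select one of the tests (1.3) and (2.8). Set $k=0$.
>
> **Step 1.** Find an admissible point $\pi^k$ with parameters $(\nu^k,\mu^k)$.
>
> **Step 2.** If $v(x^k)>\eta(\mu^k)$ or the selected test holds, set $\nu^{k+1}=\kappa_\nu\nu^k$ and choose $\mu^{k+1}\in(0,\mu^k]$. Otherwise, set $\nu^{k+1}=\nu^k$ and choose $\mu^{k+1}\in(0,\kappa_\mu\mu^k]$. Repeat from Step 1 with $k+1$ in place of $k$.

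We allow any $\gamma>0$ and consider runs in which Step 1 always succeeds. In every such run, $\tau^k\to0$.

## 3. Limits of the Scaled Multipliers

Fix a feasible $x^*$. Let $\mathcal G=\{j\mid g_j(x^*,0)=0\}$, a set with $2n_{\mathcal E}+n_{\mathcal I}+a$ elements, and let

$$\Delta_*=\nu h-\sum_{j\in\mathcal G}\zeta_jg_j\ \ge\ \Delta .$$

For a convex problem and a point with $\nabla_w\mathcal L=0$, weak duality gives $f^*-f(x)\ge\Delta$. Our first result shows that this inequality survives asymptotically without convexity, provided the gap is at least a fixed positive multiple of $\mu$. It assumes no optimality of $x^*$.

**Theorem 3.1.** *Let $\{\pi^k\}$ be admissible, with $\tau^k\to0$ and $x^k\to x^*$ feasible.*

1. *We have $|f(x^k)-f^*|=O(\nu^kh^k)$.*
2. *If $\Delta_*^k\ge\kappa\mu^k$ for some $\kappa>0$ and all $k$, then*
$$\liminf_{k\to\infty}\frac{f^*-f(x^k)}{\Delta^k_*}\ge1. \tag{3.1}$$
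*Consequently, there is $\beta>0$ such that*
$$f^*-f(x^k)\ge\beta\nu^kh^k\quad\text{for all large }k. \tag{3.2}$$
*If in addition $\nu^k\to\infty$, then $x^*$ is not calm.*

*Proof.* The admissible points with $x$ near $x^*$ form a globally subanalytic set. Consider a globally subanalytic curve in this set along which $x\to x^*$ and $\tau\to0$. After replacing $t$ by a rational power of $t$, we may assume that $\operatorname{ord}\tau=1$.

By (2.3), $h\to0$. Hence $w\to(x^*,0)$, and $Dw\to0$ by (1.5). The lower bound on $g_j$ in (2.3) and the bound $\nu\ge\nu^0$ give

$$0\le\operatorname{ord}g_j\le1,\qquad 0<q:=\operatorname{ord}h\le1,\qquad \operatorname{ord}\nu\le0.$$

Moreover, $\operatorname{ord}g_j=0$ for $j\notin\mathcal G$. By (2.2), $(\nabla_w\mathcal L)^TDw=o(\mu)$. The chain rule and (1.5) turn this into

$$-Df=(q+o(1))\,\nu h-\sum_{j\in\mathcal G}(\operatorname{ord}g_j)\,\zeta_jg_j+o(\mu). \tag{3.3}$$

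Suppose that part 1 fails. Lemma 1.1 provides such a curve with $f\ne f^*$ and $\nu h/|f-f^*|\to0$. On this curve, (3.3) gives $Df=O(\nu h)$. But $Df$ and $f-f^*$ have the same order, which is a contradiction.

Suppose next that (3.1) fails. Lemma 1.1 provides a curve on which $\Delta_*\ge\kappa\mu$ and $\varphi:=f^*-f\le(1-\delta)\Delta_*$ for some $\delta>0$. By (2.3),

$$\Delta_*\le\nu h\le(1+4m/\kappa)\Delta_*. \tag{3.4}$$

Thus $\operatorname{ord}\Delta_*=\operatorname{ord}\nu+q\le q$, and the error terms in (3.3) are $o(\Delta_*)$. We claim that

$$D\varphi\ge(q-o(1))\Delta_*.$$

If $q=1$, this follows from (3.3) because $\operatorname{ord}g_j\le1$. If $q<1$, then $\mu=\nu\tau=o(\nu h)$, so the sum in (3.3) is $o(\Delta_*)$ and the claim holds again.

Since $\varphi\to0$, the claim shows that $\varphi>0$ and that

$$0<\operatorname{ord}\varphi=\operatorname{ord}D\varphi\le\operatorname{ord}\Delta_*\le q.$$

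Therefore $\varphi=D\varphi/(\operatorname{ord}\varphi+o(1))\ge(1-o(1))\Delta_*$, a contradiction. This proves (3.1).

The bounds (3.4) also hold along the original sequence, and (3.2) follows. If $\nu^k\to\infty$, then for every fixed $\bar\nu\ge0$ and all large $k$,

$$f(x^k)+\bar\nu v(x^k)\le f^*-(\beta\nu^k-\bar\nu)h^k<f^*.$$

Hence $x^*$ is not calm. □

Let $\Psi(\theta)\in[0,+\infty]$ denote the left-hand side of (1.4), and define

$$\mathcal B=\{\theta\mid -\varepsilon_i\le\theta_i\le1\ \text{ for all }i,\quad \theta_i=0\ \text{ for } i\in\mathcal I\setminus\mathcal A,\quad \Psi(\theta)\le a\}.$$

This set is compact and convex, and it depends only on $\mathcal E$, $\mathcal I$ and $\mathcal A$.

**Theorem 3.2.**

1. *Let $x^*$ be calm, and let $\{\pi^k\}$ be a centered admissible sequence with $x^k\to x^*$ and $\nu^k\to\infty$. Then every limit point of $\{\theta^k\}$ lies in $\mathcal B$, and $h^k=O(\tau^k)$.*
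2. *Every $\theta\in\mathcal B$ with $\theta_i>0$ for all $i\in\mathcal A$ is such a limit for a polynomial problem in one variable with the same sets $\mathcal E$, $\mathcal I$ and $\mathcal A$. These vectors are dense in $\mathcal B$.*

*Proof.* Pass to a subsequence on which $\theta^k\to\theta$. For $i\in\mathcal I\setminus\mathcal A$, we have $y_i=O(\mu)$ and hence $\theta_i=0$. By (2.4),

$$\frac h\tau\to\sum_{i\in\mathcal E}\frac2{1-\theta_i^2}+\sum_{i\in\mathcal I}\frac1{1-\theta_i}=\Psi(\theta)+2n_{\mathcal E}+n_{\mathcal I}. \tag{3.5}$$

Since the sequence is centered, subtracting $|\mathcal G|$ gives

$$\Delta_*/\mu\to\Psi(\theta)-a. \tag{3.6}$$

So far we have used only the feasibility of $x^*$. If $\Psi(\theta)>a$, then Theorem 3.1 contradicts calmness. Hence $\theta\in\mathcal B$. As this holds for every convergent subsequence, (3.5) shows that $h/\tau$ is bounded.

For part 2, let

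$$G=\sum_{i\in\mathcal E\cup\mathcal A}\theta_ib_i(\theta_i)=a-\Psi(\theta)\ge0.$$

Take $f(x)=2Gx^2$, $c_i(x)=b_i(\theta_i)x^4$ for $i\in\mathcal E\cup\mathcal A$, and $c_i(x)=1$ otherwise. The origin is calm because $f\ge0$. Let $\nu\to\infty$, $\mu=1/\nu$ and $x=\nu^{-1/2}$, so that $\tau=x^4$. Construction (2.6) reproduces $\theta_i$ for $i\in\mathcal E\cup\mathcal A$, and the other components tend to zero. The residual is $4Gx-4\nu Gx^3=0$.

Density follows by taking convex combinations with the point of $\mathcal B$ that equals $1/2$ on $\mathcal A$ and $0$ elsewhere. □

In particular, if no inequality is active at a calm limit, then $\lambda/\nu\to0$ however rank-deficient the equalities are.

For an MPCC we have $a\ge p$, so $\mathcal B$ contains points whose maximum norm tends to $1$ as $p$ grows. The MPCC-LICQ removes this dependence on $p$. Let $\theta_{1i}$, $\theta_{2i}$ and $\theta_{3i}$ belong to the two bounds and the product constraint of pair $i$, and define $\sigma_i$, $\chi$ and $\sigma^*$ as follows.

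| Formulation | $\sigma_i$ | $\chi(\sigma)$ | $\sigma\chi(\sigma)$ | $\sigma^*$ |
|---|---|---|---|---|
| (1.1) | $-\theta_{3i}$ | $\frac1{1-\sigma}-\frac1{1+\sigma}$ | $\frac{2\sigma^2}{1-\sigma^2}$ | $1/\sqrt3$ |
| (1.2) | $\theta_{3i}$ | $\frac1{1-\sigma}-\frac1{\sigma}$ | $\frac{\sigma}{1-\sigma}-1$ | $2/3$ |

In both cases, $\sigma\chi(\sigma)$ is strictly increasing on $(0,1)$ and equals $1$ at $\sigma^*$.

**Theorem 3.3.** *Let $x^*$ be a feasible point of an MPCC with $C^2$ data at which the MPCC-LICQ holds. Let $\{\pi^k\}$ be a centered admissible sequence with $x^k\to x^*$, $\nu^k\to\infty$ and $\theta^k\to\theta$.*

1. *For a branch pair with $x_{1i}^*=0<x_{2i}^*$, the numbers $\sigma_i$ and $\theta_{1i}$ lie in $(0,1)$ and are determined by*
$$\theta_{1i}=x_{2i}^*\sigma_i,\qquad \sigma_i\chi(\sigma_i)+\frac{\theta_{1i}}{1-\theta_{1i}}=1. \tag{3.7}$$
*The symmetric statement holds if $x_{2i}^*=0<x_{1i}^*$. The components of $\theta$ for all other bounds and for the general constraints vanish.*
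2. *If $x^*$ is a local minimizer, then $\|\theta\|_\infty\le\sigma^*$.*

*Proof.* At each iterate, put $z_{1i}=\nu(\theta_{1i}-\sigma_ix_{2i})$ and $z_{2i}=\nu(\theta_{2i}-\sigma_ix_{1i})$. Then (2.2) gives

$$\nabla f-\sum_{j\ \text{general}}\lambda_j\nabla c_j-(0,z_1,z_2)=O(\mu). \tag{3.8}$$

Divide by $\nu$ and pass to the limit. The terms of the inactive general constraints and of the positive members of branch pairs vanish. By the MPCC-LICQ, all remaining coefficients vanish too. Thus the general components of $\theta$ are zero, and every pair satisfies $\theta_{1i}=\sigma_ix^*_{2i}$ and $\theta_{2i}=\sigma_ix_{1i}^*$. By (2.4),

$$\frac{x_{1i}}\tau\to\frac1{\theta_{1i}}-\frac1{1-\theta_{1i}},\qquad \frac{x_{1i}x_{2i}}\tau\to\chi(\sigma_i). \tag{3.9}$$

Consider a branch pair with $\ell=x_{2i}^*>0$. We have $\sigma_i=\theta_{1i}/\ell\ge0$ and, in the extended reals,

$$\chi(\sigma_i)=\ell\Big(\frac1{\ell\sigma_i}-\frac1{1-\ell\sigma_i}\Big).$$

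If $\sigma_i=0$, only the right-hand side is $+\infty$. If $\sigma_i=1$, only the left-hand side is. Hence $0<\sigma_i<1$, both sides are finite, and $\ell\sigma_i<1$. Multiplication by $\sigma_i$ gives (3.7), whose solution is unique by monotonicity. This proves part 1. It also shows that the vanishing member of each branch pair is $O(\tau)$.

Equation (3.7) implies $\sigma_i<\sigma^*$. It also implies $\theta_{1i}<1/2$ for (1.1) and $\theta_{1i}<2/3$ for (1.2). For part 2, it remains to bound $\sigma_i$ on biactive pairs.

By Lemma 1.2, $x^*$ is calm. Theorems 3.2 and 3.1 then give $h=O(\tau)$ and a constant $C>0$ such that

$$f(x^k)\le f^*+C\mu^k. \tag{3.10}$$

For a biactive pair, $\theta_{1i}=\theta_{2i}=0$. By (3.9), both members are eventually positive, so $\chi(\sigma_i)\ge0$ and $\sigma_i\ge0$. Moreover, $\sigma_i<1$ because $\theta\in\mathcal B$.

Suppose that $\sigma_i>\sigma^*$, and let $\delta=\sigma_i\chi(\sigma_i)-1>0$. By symmetry, we may pass to a subsequence on which $x_{1i}\le x_{2i}$. Then $x_{1i}^2=O(\tau)=o(\mu)$. Since $y_{1i}s_{1i}/\mu=\theta^k_{1i}s_{1i}/\tau\to0$, centering gives $y_{1i}x_{1i}/\mu\to1$. Hence

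$$x_{1i}z_{1i}/\mu\to1-\sigma_i\chi(\sigma_i)=-\delta.$$

In (3.8), the coefficients of the inactive general constraints are $O(\mu)$. The same holds for the positive member of a branch pair $j$, because $z_{2j}=y_{2j}-\nu\sigma_jx_{1j}$ with $y_{2j}=O(\mu)$ and $x_{1j}=O(\tau)$. In adapted coordinates, the derivative of $f$ with respect to the coordinate $x_{1i}$ is therefore $z_{1i}+O(\mu)$.

Fix $R>C/\delta$. Obtain $\hat x^k$ from $x^k$ by multiplying this coordinate by $1+R$ and keeping the other adapted coordinates fixed. Taylor's theorem and (3.10) give

$$f(\hat x^k)=f(x^k)+Rx_{1i}(z_{1i}+O(\mu))+O(x_{1i}^2)\le f^*-(R\delta-C+o(1))\mu.$$

This move multiplies the product of pair $i$ by $1+R$. It preserves the values of the general equalities, the active general inequalities, the other biactive pairs and the vanishing members of the branch pairs. Inactive inequalities remain satisfied. Thus $v(\hat x^k)=O(\tau)=o(\mu)$. Since $\hat x^k\to x^*$, this contradicts calmness. □

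The argument of Theorem 3.1 is not limited to elastic methods. The conditions below are those that Haeser et al. (2021, Theorem 2) impose on the iterates. Their additional hypotheses imply calmness, although they do not require subanalytic data.

**Proposition 3.1.** *Let $\mathcal E=\emptyset$ and let $x^*$ be calm. Suppose that $x^k\to x^*$, $0<\mu^k\to0$, $y^k\ge0$ and $0\le r^k\to c(x^*)$. Suppose also that, for some $C>0$,*

$$(y^k)^Tr^k\le C\mu^k,\qquad \mu^k/C\le r_i^k-c_i(x^k)\le C\mu^k\quad(i\in\mathcal A),$$

$$\|\nabla f(x^k)-J(x^k)^Ty^k\|\le C\mu^k(1+\|y^k\|_1).$$

*Then $\{y^k\}$ is bounded.*

*Proof.* Otherwise, Lemma 1.1 gives a curve with the same properties on which $\|y\|_1\to\infty$ and $\operatorname{ord}\mu=1$. For $i\notin\mathcal A$, we have $y_i=O(\mu)$. For $i\in\mathcal A$, (1.5) gives $y_iDr_i=O(\mu)$ and $D(r_i-c_i)\ge(1/C-o(1))\mu$. Therefore

$$-Df=-y^TDc+o(\mu\|y\|_1)\ge(1/C-o(1))\,\mu\|y\|_1.$$

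By (1.5), $(f^*-f)/\mu\to+\infty$. Since $v\le mC\mu$, this contradicts calmness. □

## 4. Global Convergence

For the norm used in (1.3), define

$$\gamma^*(x^*)=\max_{\theta\in\mathcal B}\|\theta\|. \tag{4.1}$$

All terms of $\Psi$ are nonnegative. In the maximum norm, we therefore have

$$\gamma^*=\sqrt{\frac a{a+2}}\quad\text{if }\mathcal E\ne\emptyset,\qquad \gamma^*=\frac a{a+1}\quad\text{if }\mathcal E=\emptyset.$$

Any $\gamma$ with $\sqrt{n_{\mathcal I}/(n_{\mathcal I}+2)}<\gamma<1$ thus exceeds the threshold at every feasible point. In this norm, the value $0.999$ chosen by Coulibaly and Orban (2009) exceeds it whenever $a\le998$. In the Euclidean norm, the point equal to $1/2$ on $\mathcal A$ shows that $\gamma^*\ge\sqrt a/2$, which is at least $1$ once $a\ge4$.

Let $\mathcal K$ be the set of iterations at which Algorithm 2.1 raises $\nu$.

**Theorem 4.1.** *Let $\{\pi^k\}$ be generated by Algorithm 2.1.*

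1. *If $\mathcal K$ is finite, every limit point of $\{x^k\}$ is a KKT point of (NLP).*
2. *Every infeasible limit point of $\{x^k\}$ is stationary for $v$.*
3. *Suppose that $x^k\to x^*$ along an infinite subset of $\mathcal K$, with $x^*$ feasible. Assume that the algorithm uses either (2.8), or (1.3) with centered iterates and $\gamma>\gamma^*(x^*)$. Then (3.2) holds along that subset, and $x^*$ is not calm.*

*In particular, with either test in part 3, the penalty parameter is eventually constant whenever the iterates converge to a calm point.*

*Proof.* The first two parts follow the argument of Gould et al. (2003). If $\mathcal K$ is finite, then $\mu^k\to0$, $v(x^k)\to0$, and $\{\lambda^k\}$ is bounded by (2.3). The multipliers of inactive inequalities tend to zero, and (2.2) gives the KKT conditions in the limit.

An infeasible limit point $x^*$ therefore requires $\nu^k\to\infty$. A corresponding limit $\theta$ satisfies $J(x^*)^T\theta=0$ and $-\varepsilon_i\le\theta_i\le1$. By (2.2), $\theta_i=1$ if $c_i(x^*)<0$, and $\theta_i=-\varepsilon_i$ if $c_i(x^*)>0$. These are the stationarity conditions for $v$.

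For part 3, it suffices by Theorem 3.1 to show that $\liminf\Delta_*/\mu>0$ along the given subset. Choose a subsequence that attains this lower limit, on which $\theta^k\to\theta$ and the same test causes every increase. There are three cases.

- If $v>\eta(\mu)\ge\mu$, then $\Delta_*/\mu\ge\nu-4m\to\infty$.
- If (2.8) holds, then $\Delta_*/\mu>\kappa$.
- If (1.3) holds, then the norm of $\theta$ is at least $\gamma>\gamma^*$, so $\theta\notin\mathcal B$. Hence $\Psi(\theta)>a$, and (3.6) applies. □

For an MPCC, the KKT points in part 1 are the strongly stationary points. Theorem 3.3 allows a value of $\gamma$ that does not depend on the problem.

**Corollary 4.1.** *Apply Algorithm 2.1 to an MPCC with $C^2$ data, using centered iterates and (1.3) in the maximum norm with $\gamma>\sigma^*$. If $\mathcal K$ is infinite, no limit point of $\{x^k\}_{\mathcal K}$ is a local minimizer at which the MPCC-LICQ holds.*

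*Proof.* Along a subsequence converging to such a point, Theorem 3.3 excludes (1.3) for large $k$. Lemma 1.2 and Theorem 3.2 give $v=O(\tau)=o(\mu)$, which excludes $v>\eta(\mu)$. □

We now turn to limits that need not be calm. Let $x^*$ be a local minimizer, and let $U$ be a small closed ball around it in which no feasible point has a lower objective value. The error of the penalty problem,

$$\omega(\nu)=f^*-\min_{x\in U}\,(f(x)+\nu v(x)),$$

is nonnegative, nonincreasing and globally subanalytic. By compactness, it tends to zero as $\nu\to\infty$. Lemma 1.1 leaves two possibilities. Either $\omega(\nu)\sim C\nu^{-\rho}$ with $C,\rho>0$, or $\omega$ vanishes for large $\nu$. In the second case $x^*$ is calm, and we set $\rho=\infty$.

**Theorem 4.2.** *Suppose that the iterates of Algorithm 2.1 converge to a feasible $x^*$. Assume that the algorithm uses either (2.8), or (1.3) in the maximum norm with centered iterates and $\gamma^*(x^*)<\gamma<1$. Let $\mathcal N$ be the complement of $\mathcal K$.*

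1. *For $k\in\mathcal N$, we have $v(x^k)=O(\mu^k/\nu^k)$ and $|f(x^k)-f^*|=O(\mu^k)$. If $\mu^{k+1}=\mu^k$ for all $k\in\mathcal K$, then $\mathcal N$ is infinite.*
2. *If $x^*$ is a local minimizer, then $\nu^k=O((\mu^k)^{-1/\rho})$.*
3. *Suppose that $x^*$ is a local minimizer, that $\mathcal N$ is infinite, and that $w^k$ minimizes $\phi^{\rm B}$ over $x\in U$ for all large $k$. Then*
$$\lim_{k\in\mathcal N}\frac{\log\nu^k}{\log(1/\mu^k)}=\frac1\rho,$$
*and $\{\nu^k\}$ is bounded if and only if $x^*$ is calm.*

*Proof.* On $\mathcal N$ we have $h=O(\tau)$. This follows from (2.3) for the gap test and from (3.5) for the multiplier test. The two estimates now follow from $v\le h$ and Theorem 3.1. If $\mathcal N$ were finite and $\mu^k$ eventually constant, Theorem 4.1 would give (3.2). Since $\mu=O(\nu h)$, this would keep $f(x^k)$ away from $f^*$, which is impossible.

Part 2 is trivial if $\mathcal K$ is finite. Otherwise, for large $k\in\mathcal K$, inequality (3.2) and the definition of $\omega$ give

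$$\beta\nu h\le f^*-f(x^k)\le\tfrac12\beta\nu v+\omega(\tfrac12\beta\nu).$$

As $v\le h$ and $\mu=O(\nu h)$, we obtain $\mu^k=O(\omega(\beta\nu^k/2))$. Thus $\rho<\infty$, and the bound holds on $\mathcal K$. For an arbitrary large $k$, let $l$ be the last element of $\mathcal K$ before $k$. Then $\nu^k=\kappa_\nu\nu^l$ and $\mu^k\le\mu^l$, so the bound holds for all $k$.

In part 3, $\mu^k\to0$. Since $g^k$ is bounded, part 1 gives $\phi^{\rm B}(w^k)\ge f^*-O(\mu^k)$ on $\mathcal N$. Apply (2.5) at a minimizer of $f+\nu^kv$ over $U$. Part 2 gives $\log(1/\tau^k)=O(\log(1/\mu^k))$, and therefore

$$\omega(\nu^k)=O(\mu^k\log(1/\mu^k))\quad\text{for }k\in\mathcal N.$$

If $\rho<\infty$, then $\nu^k$ is at least a positive multiple of $(\mu^k\log(1/\mu^k))^{-1/\rho}$ for large $k\in\mathcal N$. With part 2, this proves the limit. If $\rho=\infty$, part 2 alone suffices.

Finally, a calm limit gives a bounded penalty parameter by Theorem 4.1. A limit that is not calm has $\rho<\infty$, so $\nu^k\to\infty$. □

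For instance, minimizing $x$ subject to $x^d=0$, with $d\ge2$, gives $1/\rho=d-1$. In the setting of part 3, the growth of $\nu$ thus reveals the order of the degeneracy.

## 5. Examples

**Example 5.1 (The threshold $\gamma^*$ is sharp).** Let $\gamma<\gamma^*$. By density, some $\theta\in\mathcal B$ that is positive on $\mathcal A$ has norm greater than $\gamma$. Scale it up until $\Psi(\theta)=a$. Consider the linear program with $f=0$, $c_i(x)=b_i(\theta_i)x$ for $i\in\mathcal E\cup\mathcal A$, and $c_i=1$ otherwise.

At $x=\tau$, construction (2.6) gives an admissible point with zero residual, because $\sum_{i\in\mathcal E\cup\mathcal A}\theta_ib_i(\theta_i)=0$. Its scaled multipliers tend to $\theta$ as $\tau\to0$. If $\mu^0/\nu^0$ is small, (1.3) holds at every iteration. Hence $\nu^k\to\infty$ while the iterates converge to the calm point $0$.

**Example 5.2 (A false certificate for a regular MPCC).** For $\ell>0$, consider

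$$\text{minimize}\ \ \sum_{i=1}^p\big(x_{1i}+(x_{2i}-\ell)^2\big)\quad\text{subject to (1.1) or (1.2)}.$$

The unique solution has $x_{1i}^*=0$ and $x_{2i}^*=\ell$. It is strongly stationary, satisfies the MPCC-LICQ and has no biactive pair.

Let $\nu^k=2^k$ and $\mu^k=5^{-k}$, which are the update factors of Coulibaly and Orban (2009). Let $w^k$ minimize $\phi^{\rm B}$ over $x$ in a closed ball around $x^*$, and put $\zeta_j=\mu/g_j$. Since $\nabla_s\mathcal L=0$, the proof of (2.3) applies, and $g^k$ is bounded. Applying (2.5) at $x^*$ gives

$$f(x^k)+\nu^kv(x^k)\le f^*+o(1).$$

Hence $x^k\to x^*$. For large $k$, the point $x^k$ is interior to the ball and all residuals vanish.

By Theorem 3.3, $\theta^k$ converges to the vector given by (3.7). As $\ell\to0$, the limit $\sigma_i$ tends to $\sigma^*$. For any $\gamma<\sigma^*$, a small $\ell$ therefore makes (1.3) hold in the maximum norm for all large $k$. Started at a large index, this sequence is a run of Algorithm 2.1 with $\nu^k\to\infty$. The constants $1/\sqrt3$ and $2/3$ are thus sharp.

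Now take (1.1) with any $\ell>0$. Equation (3.7) gives $0<\theta_{1i}<1/2$ and

$$\sigma_i^2=\frac{1-2\theta_{1i}}{3-4\theta_{1i}}>\frac{1-4\theta_{1i}^2}4,$$

because $(3-4\theta_{1i})(1+2\theta_{1i})<4$. Each pair contributes more than $1/4$ to $\|\theta\|_2^2$. For $p\ge4$, the Euclidean test therefore holds for all large $k$, whatever $\gamma<1$ is chosen. Since $v=O(\tau)$ by (3.5), the feasibility test eventually plays no role. The penalty parameter diverges because of (1.3) alone, although the MPCC-MFCQ holds at the limit. This contradicts Theorem 4.3 of Coulibaly and Orban (2009), where the norm is Euclidean.

**Example 5.3 (Subanalyticity and the residual $O(\mu)$ are needed).** Let $\alpha:\mathbb R\to[0,\infty)$ be smooth and vanish only at $0$. Minimize

$$f(x)=(x_1-\alpha(x_0))^2+(x_2-\alpha(x_0))^2$$

subject to (1.1) with $p=1$. The origin is the unique solution and satisfies the MPCC-LICQ. It is calm because $f\ge0$.

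Apply (2.6) at $x_1=x_2=r:=\sqrt{\tau\log(1/\tau)}$. As $\tau\to0$, we have $\theta_1=\theta_2\sim\tau/r=o(r)$ and $\sigma\to1$. Hence $\psi(\tau):=\sigma r-\theta_1\sim r$. The residuals in $x_1$ and $x_2$ vanish when

$$\alpha(x_0)=r+\tfrac12\nu\psi(\tau).$$

Take $\nu^k=2^k$ and nonzero $x_0^k\to0$ such that $\alpha^k=\alpha(x_0^k)$ decreases. For large $k$, the intermediate value theorem gives a solution $\tau^k\to0$, with

$$r^k\sim\frac{2\alpha^k}{\nu^k},\qquad \mu^k\sim\frac{2(\alpha^k)^2}{\nu^k\log(\nu^k/\alpha^k)}.$$

In particular, $\mu^k$ eventually decreases to zero. The only remaining residual is $4(\alpha^k-r^k)\alpha'(x_0^k)$. Since $\sigma^k\to1$ and $h^k/\tau^k\to\infty$, the gap test eventually holds for every $\kappa$. So does the maximum-norm multiplier test for every $\gamma<1$.

The $C^\infty$ function $\alpha(x_0)=e^{-1/x_0^2}(2+\sin x_0^{-3})$ has critical points that accumulate at $0$. Choosing $x_0^k$ among them makes all residuals vanish. Thus infinite differentiability cannot replace subanalyticity.

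Alternatively, let $\alpha(x_0)=x_0^N$ with $N$ even, and let $x_0^k=2^{-k}$. The residual is $O(2^{-(2N-1)k})$, while $\mu^k$ is of order $2^{-(2N+1)k}/k$. Given $q<1$, a large $N$ makes the residual $o((\mu^k)^q)$. The tolerance $O(\mu)$ in (2.2) therefore cannot be relaxed to $O(\mu^q)$, even for polynomial data.

## 6. Discussion

On subanalytic problems, with iterates as accurate as in §2, an elastic method can tolerate the degeneracy caused by complementarity without knowing which constraints cause it. The multiplier test achieves this if it uses the maximum norm, centered iterates and a constant above the threshold. The gap test (2.8) achieves it for every $\kappa>0$ and without centering.

The resulting certificate has a limited meaning. It states that a feasible limit of the iterates at which $\nu$ was raised minimizes no $\ell_1$-penalty function locally. That point may be a degenerate solution, or it may not be a local minimizer at all. We do not claim that first-order iterates avoid the second possibility.

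Our results concern the outer iteration. They do not bound the work in Step 1 or the size of the neighborhood in which the asymptotic estimates apply, and they leave the borderline values $\gamma=\gamma^*$ and $\gamma=\sigma^*$ undecided. We have not compared the two tests numerically. It would also be useful to determine the analogue of (1.4) for other barrier functions and for conic constraints.
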